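\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ts}{^{\top}}

\begin{document}
\title{Generalized Alternating Projection with Arbitrary Extra Measurements: A Sharp Threshold for Very Sparse Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized alternating projection (GAP) algorithm sees its data only through projections onto the solution set of the measurement equations. We ask how many Gaussian measurements $M$ such algorithms need if they must keep working when arbitrary correct measurements are appended. For a $K$-sparse $x\in\R^N$, let $s(x)$ be the maximum of $\|x_E\|_1^2/\|x_E\|_2^2$ over index sets $E$. Given upper bounds on $K$, $s(x)$ and $\|x\|_2$, GAP with firm shrinkage converges linearly with high probability, whatever rows are appended, once $\sqrt M\ge\sqrt{2\bar s\log(N/K)}+O(\sqrt K)$, where $\bar s$ is the bound on $s(x)$. We prove a matching converse for i.i.d.\ signals whose nonzero values have a density and finite variance, in the limit $N\to\infty$ followed by $K/N\to0$. Below the threshold, noiseless measurements can be appended so that every algorithm that sees the data only through $o(N/\log N)$ projections has constant relative error, even if it is randomized and computationally unbounded. For Gaussian nonzero values the threshold is about $1.30K\log(N/K)$. In the same limit basis pursuit needs $2K\log(N/K)$, while about $0.43K\log(N/K)$ suffices for any fixed accuracy when nothing is appended.
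\end{abstract}

\section{Introduction}
A signal $x\in\R^N$ with at most $K$ nonzero entries is to be recovered from
\begin{equation}
y=Ax+\epsilon,\qquad A\in\R^{M\times N}.
\end{equation}
When $A$ is Gaussian, $\epsilon=0$ and $K/N$ is small, basis pursuit,
\begin{equation}
\min_w\|w\|_1\quad\text{subject to}\quad Aw=y,
\end{equation}
has its phase transition at $M\sim2K\log(N/K)$~\cite{DT}. Once basis pursuit succeeds, no further correct measurement can make it fail.

The GAP algorithm~\cite{Liao} alternates a projection onto $\{w:Aw=y\}$ with a shrinkage step. Yuan, Jiang and Wilford~\cite{Yuan} gave a condition for its linear convergence and argued that the projection is preferable to a gradient step. Later methods keep the projection and change the rest, using a general denoiser~\cite{PnP} or the corrections of message passing~\cite{OAMP,VAMP}. Message passing can beat basis pursuit by a wide margin, but its analysis depends on the exact distribution of $A$. We ask how much of this advantage survives when the algorithm, like basis pursuit, has to tolerate any additional correct measurements. This is the semi-random model of~\cite{Kelner}.

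The answer is governed by
\begin{equation}\label{eq:s}
s(x)=\max_{E:\,x_E\ne0}\frac{\|x_E\|_1^2}{\|x_E\|_2^2}\le K .
\end{equation}
For i.i.d.\ signals whose nonzero values have a density and finite variance, and in the limit $N\to\infty$ followed by $K/N\to0$, we show that
\begin{equation}
M\sim2\,s(x)\log(N/K)
\end{equation}
is the exact threshold for the whole class of algorithms that use $o(N/\log N)$ projections. GAP attains it once soft shrinkage is replaced by firm shrinkage on a fixed schedule.

Section~\ref{sec:alg} describes the model and the algorithm. Section~\ref{sec:conv} proves linear convergence, with and without noise, under a deterministic condition that appended rows preserve. Section~\ref{sec:lower} proves the converse. Section~\ref{sec:comp} shows that the appended rows strictly raise the threshold, extends the converse to gradient methods, and discusses earlier work.

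Throughout, $\|\cdot\|$ is the Euclidean norm, $P_V$ is the orthogonal projector onto a subspace $V$, and logarithms are natural. ``With high probability'' (w.h.p.) means with probability tending to one as the dimension grows.

\section{The Generalized Alternating Projection Algorithm}\label{sec:alg}
\subsection{Review of GAP and the Measurement Model}
\begin{definition}
An \emph{extension} of $A$ is a matrix $B$ whose rows include those of $A$. The other rows may depend arbitrarily on $A$ and $x$. For data $y=Bx+\epsilon$, put
\begin{equation}
\Pi(\theta)=\theta+B^{+}(y-B\theta),
\end{equation}
where $B^+$ is the pseudoinverse.
\end{definition}

Without noise, $\Pi$ is the projection onto the manifold $x+\ker B$. The iteration in~\cite{Yuan} is $w_{t+1}=\theta_t+\alpha(\Pi(\theta_t)-\theta_t)$, where $\theta_t$ is $w_t$ soft-thresholded at its $(m^*+1)$-th largest magnitude. It belongs to the following class.

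\begin{definition}
A \emph{$T$-projection algorithm} evaluates $\Pi$ at $T$ adaptively chosen points and outputs an estimate $\hat x$. It may know the dimensions and all the distributions involved. It may use randomness, exact arithmetic, and unlimited memory and computation. It has no other access to $B$ or $y$.
\end{definition}

Every choice of step-sizes and momentum is covered, as is every denoiser that does not depend on the realized matrix.

\subsection{GAP with Firm Shrinkage}
Let $S$ be the support of $x\neq0$. Our condition on the sensing matrix is
\begin{equation}\label{eq:cond}
\|h_{S^c}\|_1\ge\Gamma\|h\|\qquad\text{for all }h\in\ker A,
\end{equation}
where the numbers $\Gamma$ and $\bar s$ satisfy
\begin{equation}\label{eq:par}
s(x)\le\bar s<\Gamma^2\le N .
\end{equation}
Every extension inherits~\eqref{eq:cond}, because its kernel is smaller. Put
\begin{equation}
\Delta=\Gamma-\sqrt{\bar s},\qquad \gamma=1-\frac{\Delta^2}{2N}.
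\end{equation}
Given radii $r_t>0$, start from $w_0=\Pi(0)$ and iterate
\begin{align}
\theta_{t,i}&=\operatorname{sign}(w_{t,i})\Big(|w_{t,i}|-\lambda_t\big(1-|w_{t,i}|/b_t\big)_+\Big)_+,\label{eq:firm}\\
w_{t+1}&=\Pi(\theta_t),\qquad \lambda_t=\frac{\Delta r_t}{2N},\qquad b_t=\frac{2r_t}{\sqrt{\bar s}}.\label{eq:proj}
\end{align}
Equation~\eqref{eq:firm} is the firm shrinkage of~\cite{Gao}. The threshold decreases linearly with the magnitude of the entry and vanishes at $b_t$.

\section{Convergence of GAP with Firm Shrinkage}\label{sec:conv}
For $b>0$ we have $\sum_i(|x_i|-x_i^2/b)_+=\max_E(\|x_E\|_1-\|x_E\|^2/b)$. Multiplying by $4/b$ and maximizing over $b$ gives
\begin{equation}\label{eq:svar}
s(x)=\sup_{b>0}\frac4b\sum_i\Big(|x_i|-\frac{x_i^2}{b}\Big)_+ .
\end{equation}

\subsection{Noiseless Case}
We first bound the effect of one shrinkage step.

\begin{lemma}\label{le:step}
Let $\theta$ be obtained from $w=x+h$ by~\eqref{eq:firm} with parameters $\lambda,b>0$. Then
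\begin{equation}\label{eq:step}
\|\theta-x\|^2\le\Big(1+\frac{2\lambda}b\Big)\|h\|^2-2\lambda\|h_{S^c}\|_1+\frac{\lambda b\,s(x)}2+N\lambda^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\tau_i=\lambda(1-|w_i|/b)_+$. If $x_i=0$, then
\[
\theta_i^2\le(|h_i|-\tau_i)^2\le h_i^2-2\lambda(|h_i|-h_i^2/b)+\lambda^2 .
\]
Now let $x_i>0$; the negative case is symmetric. The number $u_i=w_i-\theta_i$ satisfies $u_iw_i\ge0$ and $|u_i|\le\min\{\tau_i,|w_i|\}$. Hence $-h_iu_i$ can be positive only if $0<w_i<\min\{x_i,b\}$. In that case
\[
-\frac{h_iu_i}\lambda\le(x_i-w_i)\Big(1-\frac{w_i}b\Big)=\frac{h_i^2}b+(x_i-w_i)\Big(1-\frac{x_i}b\Big)\le\frac{h_i^2}b+\Big(x_i-\frac{x_i^2}b\Big)_+ .
\]
So for every $i\in S$,
\[
(\theta_i-x_i)^2=(h_i-u_i)^2\le(1+2\lambda/b)h_i^2+2\lambda(|x_i|-x_i^2/b)_++\lambda^2 .
\]
Sum over all coordinates and use~\eqref{eq:svar}.
\end{IEEEproof}

Suppose that $h=w_t-x$ has norm $\varrho r_t$ with $0\le\varrho\le1$. Since $h\in\ker A$, inserting~\eqref{eq:cond} and~\eqref{eq:proj} into~\eqref{eq:step} gives
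\begin{equation}
\frac{\|\theta_t-x\|^2}{r_t^2}\le\varrho^2+\frac\Delta N\Big(\frac{\sqrt{\bar s}}2\varrho^2-\Gamma\varrho+\frac{\sqrt{\bar s}}2\Big)+\frac{\Delta^2}{4N}.
\end{equation}
The right side is convex in $\varrho$. At $\varrho=1$ it equals $1-3\Delta^2/(4N)$. At $\varrho=0$ it is no larger, because $\Delta(\Delta+\sqrt{\bar s}/2)\le\Gamma^2\le N$. Therefore
\begin{equation}\label{eq:contract}
\|\theta_t-x\|^2\le\Big(1-\frac{3\Delta^2}{4N}\Big)r_t^2\le\gamma r_t^2 .
\end{equation}
The projection does not increase the distance to $x$. Induction on $t$ yields our first theorem.

\begin{theorem}\label{th:noiseless}
Assume~\eqref{eq:cond} and~\eqref{eq:par}. Let $r_0\ge\|x\|$ and $r_t=\gamma^{t/2}r_0$. For every extension $B$ of $A$, with $y=Bx$, the iteration~\eqref{eq:firm}--\eqref{eq:proj} satisfies
\[
\|w_t-x\|^2\le\gamma^tr_0^2\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\subsection{Noisy Case}
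Let $\|B^+\epsilon\|\le\eta$. The vector $\Pi(\theta)-x$ is the orthogonal sum of $P_{\ker B}(\theta-x)$ and $B^+\epsilon$. For $h=w_t-x$, it follows that
\[
\|h_{S^c}\|_1\ge\Gamma(\|h\|-\eta)-\sqrt N\eta\ge\Gamma\|h\|-2\sqrt N\eta .
\]
If $\|h\|\le r_t$, the derivation of~\eqref{eq:contract} now gives
\[
\|w_{t+1}-x\|^2\le\Big(1-\frac{3\Delta^2}{4N}\Big)r_t^2+\frac{2\Delta r_t\eta}{\sqrt N}+\eta^2 .
\]
This is at most $\gamma r_t^2$ when $r_t\ge10\sqrt N\eta/\Delta$, which proves the following.

\begin{theorem}\label{th:noisy}
Assume~\eqref{eq:cond} and~\eqref{eq:par}. Let $B$ be an extension of $A$, and let $y=Bx+\epsilon$ with $\|B^+\epsilon\|\le\eta$. Choose $R\ge\|x\|+\eta$ and
\[
r_t=\max\{\gamma^{t/2}R,\ 10\sqrt N\eta/\Delta\}.
\]
Then $\|w_t-x\|\le r_t$ for all $t\ge0$.
\end{theorem}

\subsection{Gaussian Sensing Matrices}
From now on $A$ has i.i.d.\ $\mathcal N(0,1)$ entries and is independent of $x$. We use Gordon's theorem~\cite{Gordon} in the following form. If $\mathcal C$ is a closed subset of the unit sphere, $g$ is a standard Gaussian vector, $\tau>0$, and
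\[
\sqrt{M-1}\ge\E\sup_{h\in\mathcal C}\langle g,h\rangle+\tau,
\]
then $\ker A$ meets $\mathcal C$ with probability at most $e^{-\tau^2/2}$.

Take $\mathcal C=\{h:\|h\|=1,\ \|h_{S^c}\|_1\le\Gamma\}$ and $L=\sqrt{2\log(N/K)}$. We estimate the supremum in the standard way~\cite{CRPW}. For $h\in\mathcal C$,
\[
\langle g,h\rangle\le L\Gamma+\Big(\|g_S\|^2+\sum_{i\notin S}(|g_i|-L)_+^2\Big)^{1/2}.
\]
Since $\E(|g_i|-L)_+^2\le e^{-L^2/2}=K/N$, the expected supremum is at most $L\Gamma+\sqrt{2K}$. We obtain the next theorem.

\begin{theorem}\label{th:gauss}
Let $x\ne0$ have at most $K<N$ nonzero entries, and assume~\eqref{eq:par}. If
\[
\sqrt{M-1}\ge\Gamma\sqrt{2\log(N/K)}+\sqrt{2K}+\tau
\]
for some $\tau>0$, then~\eqref{eq:cond} holds with probability at least $1-e^{-\tau^2/2}$. On this event Theorems~\ref{th:noiseless} and~\ref{th:noisy} apply to all extensions of $A$ simultaneously.
\end{theorem}

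To state a threshold we fix a signal model.

\begin{definition}
In the \emph{i.i.d.\ model}, $\epsilon=0$ and $M/N\to\delta\in(0,1)$. The entries of $x$ are independent. Each is zero with probability $1-\rho$ and otherwise is distributed as $\Xi$, a random variable with a density and finite variance. For a Borel set $J$, put $m_j(J)=\E[|\Xi|^j;\,\Xi\in J]$, and define
\begin{equation}\label{eq:kappa}
\kappa=\sup_{b>0}\frac4b\,\E\Big(|\Xi|-\frac{\Xi^2}b\Big)_+=\sup_{J:\,m_2(J)>0}\frac{m_1(J)^2}{m_2(J)} .
\end{equation}
\end{definition}

The two expressions agree by the argument for~\eqref{eq:svar}. The function of $b$ in~\eqref{eq:kappa} is continuous, is less than one, and tends to zero at both ends. Thus $0<\kappa<1$.

The functions $u\mapsto(4/b)(u-u^2/b)_+$ on $[0,\infty)$ have total variation two. The Glivenko--Cantelli theorem and~\eqref{eq:svar} therefore give $s(x)/N\to\kappa\rho$ in probability. Choose $\kappa'\in(\kappa,1)$ close to $\kappa$, and apply Theorem~\ref{th:gauss} with $\tau=\log N$ and
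\[
\Gamma^2=\kappa'\rho N,\qquad \bar s=\tfrac12(\kappa+\kappa')\rho N,\qquad r_0^2=2\rho N\,\E\Xi^2 .
\]

\begin{corollary}\label{co:upper}
In the i.i.d.\ model, suppose that $\sqrt\delta>\sqrt{2\kappa\rho\log(1/\rho)}+\sqrt{2\rho}$. There is a $\gamma<1$, independent of $N$, such that w.h.p.
\[
\|w_t-x\|^2\le2\gamma^t\rho N\,\E\Xi^2
\]
for all $t$ and all extensions of $A$. For each $\beta>0$ and all sufficiently small $\rho$, the hypothesis holds whenever $\delta\ge(1+\beta)\,2\kappa\rho\log(1/\rho)$.
\end{corollary}

\section{A Matching Lower Bound for All Projection Algorithms}\label{sec:lower}
Our appended rows reveal $x$ outside a set $\Omega$. This set contains a constant fraction of the nonzero entries and many zero entries, which we call decoys. The decoys are chosen so that the remaining equations consist of one signed sum and a random homogeneous system. We first show that such a system cannot be solved with few projections, and then construct the rows.

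\subsection{Exact Linear Measurements}
An exact real number can carry unlimited information. The next lemma limits that information when the nonzero entries have densities. Its point is that $\mathbb Q$ does not depend on the support.

\begin{lemma}\label{le:exact}
Fix $b,D>0$ and a deterministic measurable strategy that makes $T$ adaptive linear measurements of a vector in $\R^n$. There is a measure $\mathbb Q$ on transcripts, of total mass at most $(1+2bn^2D)^T$, with the following property. Let $z\in[0,b]^n$ vanish outside a fixed set $E$ and have independent entries on $E$, with densities at most $D$. Then the law of the transcript of $z$ is at most $\mathbb Q$.
\end{lemma}
\begin{IEEEproof}
For $I\subseteq\{1,\dots,n\}$ with $|I|\le T$, let $\mathbb Q_I$ be the law of the transcript when the input is uniform on $[-bn,bn]^I$ and zero elsewhere. Put $\mathbb Q=\sum_I(2bnD)^{|I|}\mathbb Q_I$. Its mass is at most $\sum_{r\le T}(2bn^2D)^r$, which is within the stated bound.

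A transcript determines the $T\times n$ matrix $F$ of measurement vectors. Call a row \emph{new} if its restriction to $E$ is not in the span of the earlier restricted rows. Let $\tilde F$ consist of the $r$ new rows. Choose $I\subseteq E$ of size $r$ to maximize $|\det\tilde F_I|$, breaking ties in a fixed way. By Cramer's rule, each column of $F_E$ is a combination of the columns of $F_I$ with coefficients in $[-1,1]$. So every transcript of $z$ is also produced by a point of $[-bn,bn]^I$.

Compare the law of the transcript with $\mathbb Q_I$ on the transcripts that select this $I$. Under both laws, the result of a row that is not new is the same linear function of the earlier results. Under both, the result of a new row has a conditional density, because $\tilde F_I$ is invertible. Each row depends only on earlier results, so these conditional densities multiply to the density of $\tilde F$ times the input, with $\tilde F$ held fixed. That density is at most $D^r/|\det\tilde F_I|$ for $z$, and it equals $(2bn)^{-r}/|\det\tilde F_I|$ under $\mathbb Q_I$. The ratio is at most $(2bnD)^r$. Now sum over $I$.
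\end{IEEEproof}

\subsection{A Sparse Vector in a Random Subspace}
Fix $b>0$, $\vartheta\in(0,1]$ and $0<p\le\vartheta/20$, and put $c_1=\vartheta^2/3000$. Fix two laws on $[0,b]$, each consisting of an atom at zero and a bounded density of mass at most $p$. Let $z\in\R^n$ have independent entries, each following a specified one of these laws. Given $z$, let $\cR$ be a uniformly random $k$-dimensional subspace of $z^\perp$, where $c_1n/3\le k\le c_1n$.

\begin{lemma}\label{le:planted}
Let $T=o(n/\log n)$. An algorithm is given $\langle\one,z\rangle$, evaluates $P_\cR$ at $T$ adaptively chosen vectors, and outputs $\hat z$. Uniformly over all such algorithms,
\[
\PP\big\{\|z\|^2\ge\vartheta pb^2n\ \text{ and }\ \|\hat z-z\|^2<\tfrac12\|z\|^2\big\}\to0 .
\]
\end{lemma}
\begin{IEEEproof}
Fix the algorithm's random seed and put $\zeta=\vartheta pb^2$. We need only consider $z$ with
\begin{equation}\label{eq:typ}
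\zeta n\le\|z\|^2\le2pb^2n,
\end{equation}
since the upper bound holds w.h.p.

Let $V_t$ be the span of the first $t$ queries and their answers. It is invariant under $P_\cR$, and $P_\cR$ is known on it. We may therefore take the query $v_t$ to be a unit vector orthogonal to $V_{t-1}$. We also tell the algorithm $\omega_t=\langle v_t,z\rangle$. Write $U_t=V_{t-1}+\R v_t$. After adding two queries, we may assume that $v_1=\one/\sqrt n$ and $\hat z\in U_T$.

Call step $t$ \emph{safe} if $\|P_{U_t}z\|\le3pb\sqrt n$. At a safe step,
\begin{equation}\label{eq:safe}
\|P_{U_t^\perp}z\|^2\ge\tfrac12\|z\|^2\ge\tfrac12\zeta n .
\end{equation}
It suffices to show that, on~\eqref{eq:typ}, an unsafe step has probability $o(1)$.

\emph{1) The law of an answer.} Condition on $z$ and on the past at a safe step. By rotation invariance, the part of $\cR$ orthogonal to $V_{t-1}$ is a uniform $(k-t+1)$-dimensional subspace of $(V_{t-1}+\R z)^\perp$. Write
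\[
P_\cR v_t=\sigma_t^2v_t+\sigma_t\sqrt{1-\sigma_t^2}\;\xi_t,
\]
where $\sigma_t=\|P_\cR v_t\|$ and $\xi_t$ is a unit vector in $U_t^\perp$. Then $\sigma_t^2$ is distributed as
\[
\Big(1-\frac{\omega_t^2}{\|P_{V_{t-1}^\perp}z\|^2}\Big)\operatorname{Beta}\Big(\frac{k-t+1}2,\frac{n-k-t}2\Big).
\]
The first factor is at least $1/2$ by~\eqref{eq:safe}. For large $n$, it follows that $\sigma_t^2$ has density at most $n$, and that $\sigma_t^2\le2c_1$ except with exponentially small probability. Since $P_\cR v_t\perp z$,
\begin{equation}\label{eq:o}
\langle\xi_t,z\rangle=o_t:=-\frac{\sigma_t\omega_t}{\sqrt{1-\sigma_t^2}} .
\end{equation}
Given $\sigma_t$, the vector $\xi_t$ is uniform among the unit vectors of $U_t^\perp$ that satisfy~\eqref{eq:o}. This follows from invariance under the rotations that fix $U_t$ and $z$.

\emph{2) Simulation from a weak observation of $z$.} Let $Y_u=uz+W_u$ for $0\le u\le b^{-2}$, where $W$ is an independent standard Brownian motion in $\R^n$. At step $t$, a simulator measures $\omega_t$ and is handed a fresh sample of $\sigma_t$ from the law above. It sets
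\[
d_t=\frac{64o_t^2}{\zeta^2n}+\frac{32\log n}{\zeta n}
\]
and reads the next increment of $Y$, of duration $d_t$. Dividing by $\sqrt{d_t}$ gives $Z_t=\sqrt{d_t}\,z+G_t$, with $G_t$ a fresh standard Gaussian vector. It draws another standard Gaussian vector $Z_t'$, projects both vectors onto $U_t^\perp$, and measures their inner products with $z$. In the plane that they span, it chooses $\xi_t$ uniformly among the unit vectors satisfying~\eqref{eq:o}. It halts if there is no such vector or if the path $Y$ is exhausted.

This construction, including the halting event, is invariant under the rotations that fix $U_t$ and $z$. So $\xi_t$ has the correct conditional law, and the simulation can be coupled to agree with the true run until it halts.

We claim that w.h.p.\ it does not halt at a safe step. If steps $1,\dots,t$ are safe and every $\sigma_j^2\le2c_1$, then $\sum_{j\le t}o_j^2\le4c_1\sum_{j\le t}\omega_j^2\le36c_1p^2b^2n$. Hence
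\[
\sum_{j\le t}d_j\le\frac{2304c_1}{\vartheta^2b^2}+o(1)<b^{-2},
\]
and the path is not exhausted. Next put $z'=P_{U_t^\perp}z$. By~\eqref{eq:safe}, $\sqrt{d_t}\|z'\|\ge4\sqrt{\log n}$. Together with~\eqref{eq:typ} and Gaussian tail bounds, this shows that, except with probability $O(n^{-2})$,
\[
\langle Z_t,z'\rangle\ge\tfrac12\sqrt{d_t}\|z'\|^2\ge\tfrac14\sqrt{d_t}\,\zeta n,\qquad \|Z_t\|\le2\sqrt n .
\]
The projection of $z$ onto the plane then has length at least $\sqrt{d_t}\,\zeta\sqrt n/8\ge|o_t|$, so $\xi_t$ exists. A union bound over the steps proves the claim.

Let $V$ be the span of all the vectors $v_t$ and $\xi_t$ that the simulator produces. Then $\dim V\le2T$, and reaching an unsafe step implies
\begin{equation}\label{eq:bad}
\|P_Vz\|>3pb\sqrt n .
\end{equation}
Now replace every $\sigma_t^2$ by an independent uniform variable on $[0,1]$. Up to the first unsafe step, the likelihood ratio of the original experiment to this modified one is at most $n^T=e^{o(n)}$. It therefore suffices to show that, in the modified experiment, \eqref{eq:bad} has conditional probability $e^{-\Omega(n)}$ for all $Y$ in a set of probability $1-o(1)$.

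\emph{3) The modified experiment.} Given $Y$, the entries of $z$ are independent. The law of $z_i$ is reweighted by $\exp(z_i\bar Y_i-z_i^2/(2b^2))$, where $\bar Y=Y_{b^{-2}}$. The normalizing constant is at least $1-p$, because of the atom at zero. Writing $\tilde z_i$ for an independent copy of $z_i$ and integrating over $\bar Y_i$, we get
\[
\E\big(\E[z_i\mid Y]\big)^2\le\frac{\E\big[z_i\tilde z_i\,e^{z_i\tilde z_i/b^2}\big]}{1-p}\le\frac{e\,p^2b^2}{1-p}<3p^2b^2 .
\]
Thus w.h.p.\ $\|\E[z\mid Y]\|\le2pb\sqrt n$ and $\|\bar Y\|_\infty\le\log n$. Fix such a $Y$, and fix all the simulator's independent randomness. The simulator is now a deterministic strategy making at most $3T$ linear measurements of $z$.

Obtain $\bar z$ by rounding each entry of $z$ up to a multiple of $pb/4$, so that zero entries stay zero. By the triangle inequality, \eqref{eq:bad} implies
\begin{equation}\label{eq:bad2}
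\|P_V(\bar z-\E[\bar z\mid Y])\|>\tfrac12pb\sqrt n .
\end{equation}
For a fixed $V$, a $1/2$-net of its unit sphere and Hoeffding's inequality bound the probability of~\eqref{eq:bad2} by $5^{2T}e^{-p^2n/32}$.

Given $Y$ and $\bar z$, the support of $z$ is fixed and its nonzero entries are independent. Their densities are at most $n^{O(1)}$, since there are finitely many rounding cells and $\|\bar Y\|_\infty\le\log n$. By Lemma~\ref{le:exact}, the conditional law of the transcript is bounded by a measure of mass $n^{O(T)}$ that does not depend on $\bar z$. The transcript determines $V$. By Fubini's theorem, \eqref{eq:bad2} has probability at most $n^{O(T)}5^{2T}e^{-p^2n/32}=e^{-\Omega(n)}$.
\end{IEEEproof}

\subsection{Construction of the Extra Measurements}
Work in the i.i.d.\ model. Fix $\beta\in(0,1)$ and suppose that $\delta\le(1-\beta)2\kappa\rho\log(1/\rho)$. By~\eqref{eq:kappa} and monotone convergence, there is a set $J\subseteq[-b,b]\setminus\{0\}$, for some finite $b$, on which the density of $\Xi$ is bounded and whose moments $m_j=m_j(J)$ satisfy
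\[
\frac{m_1^2}{m_2}\ge\frac{1-\beta}{1-\beta/2}\,\kappa .
\]
Define positive constants by
\begin{equation}
a^2=\frac{\delta m_2}{\rho m_1^2},\qquad \varsigma^2=\frac\beta4,\qquad q=\varsigma\rho^{1-\beta/4},\qquad p=\frac{3\rho}q,\qquad\vartheta=\frac{m_2}{6b^2}.
\end{equation}
Then $a^2\le(2-\beta)\log(1/\rho)$. The numbers $\varsigma$, $\vartheta$ and $c_1$ do not depend on $\rho$, whereas
\begin{equation}\label{eq:small}
p(1+a^2)\to0\quad\text{and}\quad\delta/q\to0\qquad\text{as }\rho\to0,
\end{equation}
uniformly in $\delta$. We fix $\rho$ sufficiently small and let $N\to\infty$.

\emph{1) Separating one row.} Let $E=\{i:x_i\in J\}$, and view $x_E$ as a vector of $\R^N$. Let $Q$ be the projector onto $x_E^\perp$. The vector $Ax_E$ is independent of $AQ$. Rotate the rows of $A$ so that $Ax_E$ points along the first axis. The row space is unchanged, and the rows become
\begin{equation}\label{eq:rows}
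g=\chi\frac{x_E}{\|x_E\|}+QZ\qquad\text{and the $M-1$ rows of }GQ .
\end{equation}
Here $\chi^2$ is chi-squared with $M$ degrees of freedom, and $Z$ and $G$ are standard Gaussian. On a suitably enlarged probability space, $x,\chi,Z,G$ are independent.

\emph{2) Choosing the decoys.} The ratio of the $\mathcal N(\pm a,\varsigma^2)$ density to the $\mathcal N(0,1)$ density is at most
\[
\varsigma^{-1}\exp\frac{a^2}{2(1-\varsigma^2)}\le\frac1q,
\]
where we used $1-\beta/2\le(1-\beta/4)^2$. So $\mathcal N(0,1)$ is a mixture in which these two laws each have weight $q/2$. For every $i$ with $x_i=0$, realize $Z_i$ through this mixture. Call $i$ a \emph{decoy} with sign $\pm$ if the corresponding component is selected, and write $Z_i=\pm a+\varsigma Z_i'$. Give each $i\in E$ the sign of $x_i$, and write $Z_i=\sqrt{1-\varsigma^2}Z_i''+\varsigma Z_i'$. The $Z_i'$ and $Z_i''$ are independent standard Gaussians, given $x$ and the mixture labels.

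Let $\Omega$ consist of $E$ and the decoys, and let $n=|\Omega|$. Multiply each coordinate in $\Omega$ by its sign. In these coordinates $x_\Omega$ becomes a vector $z\in[0,b]^n$, and $Q$ acts on $\R^\Omega$ as the projector onto $z^\perp$. We give the algorithm $\Omega$, the signs and $x_{\Omega^c}$ for free.

Given this information, the entries of $z$ are independent and follow one of two laws, according to their signs. Each entry is nonzero with probability at most $2\rho/((1-\rho)q)\le p$. By the law of large numbers, $n/N$ tends to a limit in $(q/2,2q)$, and $\|z\|^2/N\to\rho m_2$. In particular, w.h.p.\ $\|z\|^2\ge\vartheta pb^2n$. Moreover,
\[
a_N:=\frac{\chi\|z\|}{\|z\|_1}\to a .
\]

Put $f=g_\Omega-a_N\one$. Equation~\eqref{eq:rows} gives $\langle f,z\rangle=0$. Hence
\[
f=Q(Z_\Omega-a_N\one)=Q\mu+\varsigma QZ',
\]
where $\mu_i=a-a_N$ for a decoy and $\mu_i=\sqrt{1-\varsigma^2}Z_i''-a_N$ for $i\in E$. Thus w.h.p.\ $\|\mu\|^2\le(p(1+a^2)+o(1))n$.

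\emph{3) Hiding $f$ in a random subspace.} Condition on $x$, the labels, $Z''$ and $\chi$. This fixes $z$ and $\mu$, and leaves $Z'$ standard Gaussian. Let $\bar\mu$ be a unit vector in $z^\perp$ of which $Q\mu$ is a multiple. The law of $f$ is invariant under the group $\mathcal O$ of orthogonal maps that fix $z$ and $\bar\mu$. By~\eqref{eq:small}, w.h.p.
\[
\frac{\langle f,\bar\mu\rangle^2}{\|f\|^2}\le\frac{p(1+a^2)}{\varsigma^2}+o(1)\le\frac{c_1}4 .
\]

Draw an independent uniform subspace $\cR_0\subset z^\perp$ of dimension $\lfloor c_1n/2\rfloor$. Since $\|P_{\cR_0}\bar\mu\|^2\to c_1/2$, w.h.p.\ it contains a unit vector $f_0$ with $\langle f_0,\bar\mu\rangle=\langle f,\bar\mu\rangle/\|f\|$. Choose $f_0$ as a function of $\cR_0$ and this inner product. Then choose $O$ uniformly among the elements of $\mathcal O$ that map $f_0$ to $f/\|f\|$. If $f_0$ does not exist, choose $O$ uniformly in $\mathcal O$.

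Given $\cR_0$ and the inner product, $f/\|f\|$ is uniform on its $\mathcal O$-orbit. So $O$ is uniform in $\mathcal O$ and independent of $\cR_0$. Consequently $O\cR_0$ is a uniform subspace of $z^\perp$, and w.h.p.\ it contains $f$. Define
\[
\cR=O\cR_0+\text{row space of }G_\Omega Q .
\]
Given $x$ and the labels, $\cR$ is uniform in $z^\perp$ with dimension $k=\lfloor c_1n/2\rfloor+M-1$. By~\eqref{eq:small}, w.h.p.\ $c_1n/3\le k\le c_1n$. The pair $(z,\cR)$ thus has the law required in Lemma~\ref{le:planted}.

\emph{4) The appended rows.} Append to $A$ the coordinate vectors outside $\Omega$, the vector $\one$ on $\Omega$, and a basis of $\cR$, undoing the sign changes. When $f\in\cR$, these rows span all the rows in~\eqref{eq:rows}, because $g_\Omega=f+a_N\one$. In the signed coordinates the solution set is then exactly
\begin{equation}\label{eq:manifold}
\big\{w:\ w_{\Omega^c}=x_{\Omega^c},\quad P_\cR w_\Omega=0,\quad\langle\one,w_\Omega\rangle=\langle\one,z\rangle\big\}.
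\end{equation}
With $H=I-P_\cR$, the projection onto it is given by
\[
\Pi(\theta)_\Omega=H\theta_\Omega+\frac{\langle\one,z\rangle-\langle\one,H\theta_\Omega\rangle}{\|H\one\|^2}\,H\one .
\]
So $T$ projections can be computed from $\langle\one,z\rangle$ and $T+1$ evaluations of $P_\cR$. Lemma~\ref{le:planted} shows that w.h.p.
\[
\|\hat x-x\|^2\ge\tfrac12\|z\|^2\ge\frac{m_2}{3\,\E\Xi^2}\|x\|^2 .
\]
This establishes the converse to Corollary~\ref{co:upper}.

\begin{theorem}\label{th:lower}
In the i.i.d.\ model, fix $\beta\in(0,1)$. There are $\rho_0,c>0$, depending only on $\beta$ and the law of $\Xi$, with the following property. If $0<\rho\le\rho_0$ and
\[
0<\delta\le(1-\beta)\,2\kappa\rho\log(1/\rho),
\]
then there is a random extension $B$ of $A$, not depending on the algorithm, such that every $T$-projection algorithm with $T=o(N/\log N)$ satisfies
\[
\PP\big\{\|\hat x-x\|^2\ge c\|x\|^2\big\}\to1
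\]
on the noiseless data $y=Bx$.
\end{theorem}

The range of $T$ is nearly the largest possible. With $N+1$ projections one learns the whole solution set, and exhaustive search then finds $x$ w.h.p.\ whenever $\delta>\rho$.

\section{Comparison with Other Algorithms}\label{sec:comp}
\subsection{Message Passing Without Extra Measurements}
We now check that the obstruction in Theorem~\ref{th:lower} is caused by the appended rows. Define
\[
\kappa_0=\sup_{b>0}\frac{m_2([-b,b])}{b^2}.
\]
The supremum is attained. At a maximizer $m_2<bm_1$, so $\kappa_0<m_1^2/m_2\le\kappa$.

Take $B=A$ and $\theta_0=0$. Orthogonal message passing~\cite{OAMP} is the projection algorithm
\[
w_{t+1}=\theta_t+\frac NM\big(\Pi(\theta_t)-\theta_t\big),\qquad\theta_t=\frac{\varphi_t(w_t)-e_tw_t}{1-e_t}\quad(t\ge1),
\]
where $\varphi_t$ acts entrywise and $e_t$ is the average of $\varphi_t'(w_{t,i})$. We use its state evolution, a special case of the general recursion analyzed in~\cite{VAMP}. Suppose that $\varphi_t$ and $\varphi_t'$ are Lipschitz. For each fixed $t$, the empirical law of $(x_i,w_{t,i})$ converges, with second moments, to the law of $(X,X+\tau_tG)$. Here $X$ is distributed as $x_1$, $G$ is an independent standard Gaussian, and
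\begin{equation}\label{eq:se}
\tau_{t+1}^2=\frac{1-\delta}{\delta}\cdot\frac{\E(\varphi_t(X+\tau_tG)-X)^2-\bar e_t^{\,2}\tau_t^2}{(1-\bar e_t)^2},
\end{equation}
provided that $\bar e_t=\E\varphi_t'(X+\tau_tG)\in(0,1)$.

Given $\beta>0$, choose $\beta'>0$ with $(1+2\beta')^2<1+\beta$. Let $\psi$ be smooth and nondecreasing, equal to zero on $[0,1]$ and to one on $[1+\beta',\infty)$. Put $L=\sqrt{2\log(1/\rho)}$ and $\varphi_t(w)=w\,\psi(|w|/(L\tau_t))$.

The derivative $\varphi_t'$ is nonnegative, is bounded by a constant depending only on $\psi$, and vanishes on $[-L\tau_t,L\tau_t]$. Thus $0<\bar e_t=O(\rho)$. Zero entries contribute at most $\tau_t^2\E[G^2;|G|>L]=O(\rho L\tau_t^2)$ to the expectation in~\eqref{eq:se}. For nonzero entries,
\[
|\varphi_t(X+\tau_tG)-X|\le|X|\,1\{|X|\le(1+2\beta')L\tau_t\}+(3+1/\beta')\tau_t|G| .
\]
Indeed, if $|X|>(1+2\beta')L\tau_t$ and $\psi\ne1$ at the argument, then $|X|\le(2+1/\beta')\tau_t|G|$. As $\rho\to0$, we conclude that, uniformly in $\tau_t$,
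\[
\frac{\tau_{t+1}^2}{\tau_t^2}\le(1+o(1))\frac{(1+2\beta')^2\kappa_0\rho L^2}\delta .
\]

\begin{proposition}\label{pr:amp}
In the i.i.d.\ model with $B=A$, fix $\beta>0$. Suppose that $\rho$ is sufficiently small and $\delta\ge(1+\beta)\,2\kappa_0\rho\log(1/\rho)$. Then, for each $\varepsilon>0$, a number of projections independent of $N$ suffices to reach $\|\hat x-x\|^2\le\varepsilon\|x\|^2$ w.h.p.
\end{proposition}

Since $\kappa_0<\kappa<1$, the appended rows strictly raise the threshold of projection algorithms, but it remains strictly below that of basis pursuit. For standard Gaussian $\Xi$, with density $\phi$ and distribution function $\Phi$,
\[
m_1([-b,b])=\sqrt{2/\pi}\,(1-e^{-b^2/2}),\qquad m_2([-b,b])=2\Phi(b)-1-2b\phi(b).
\]
Maximizing over $b$ gives $\kappa\approx0.648$ at $b\approx2.29$, and $\kappa_0\approx0.214$ at $b\approx1.37$. The leading constants as $\rho\to0$ are as follows.
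\begin{center}
\begin{tabular}{lcc}
\hline
Setting & $M/(K\log(N/K))$ & Gaussian $\Xi$\\
\hline
Projections, nothing appended (sufficient) & $2\kappa_0$ & $0.43$\\
Projections, arbitrary rows appended (sharp) & $2\kappa$ & $1.30$\\
Basis pursuit (sharp, \cite{DT}) & $2$ & $2$\\
\hline
\end{tabular}
\end{center}

\subsection{Relation to Iterative Thresholding Algorithms}
Adaptively iterative thresholding~\cite{Wang} uses the gradient $B\ts(y-B\theta)$ in place of the projection. This does not avoid the lower bound.

Let $P$ be the projector onto the row space of the extension in Theorem~\ref{th:lower}. W.h.p.\ the largest eigenvalue of $A\ts A$ is at most $9N$, and then $9NP-A\ts A=C\ts C$ for some matrix $C$. Appending $C$ to $A$ gives an extension $\tilde B$ with the same solution set and with $\tilde B\ts\tilde B=9NP$. For its data $\tilde y=\tilde Bx$,
\[
\tilde B\ts(\tilde y-\tilde B\theta)=9N\big(\Pi(\theta)-\theta\big).
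\]
Theorem~\ref{th:lower} therefore also holds for algorithms that make $o(N/\log N)$ evaluations of the gradient and the projection together.

\subsection{Relation to Earlier Results}
The noiseless GAP theorem of~\cite{Yuan} requires $(1-\delta_{m^*+K})/e^{\max}>(2m^*+3)/(2m^*+4)$. Here $\delta_{m^*+K}$ is a restricted isometry constant and $e^{\max}$ is the largest eigenvalue of $AA\ts$. Since $N(1-\delta_{m^*+K})\le\operatorname{tr}(AA\ts)\le Me^{\max}$, this forces $M/N>1-1/(2m^*+4)$. Theorem~\ref{th:gauss} uses a different shrinkage rule and applies at small sampling ratios, with no eigenvalue condition. Alternating projection with hard thresholding is analyzed under restricted isometry conditions in~\cite{Hesse}.

Alternating a projection with a gradually less convex shrinkage is the idea of the smoothed $\ell_0$ method~\cite{SL0}. Projected gradient methods for weakly convex penalties are analyzed in~\cite{Chen}. The ratio maximized in~\eqref{eq:s} is the numerical sparsity of~\cite{Lopes}. It is known that reweighting~\cite{Khaj} and nonconvex message passing~\cite{Zheng} can beat basis pursuit for suitable amplitude laws, and Proposition~\ref{pr:amp} is a calculation of that kind. What is new here is the explicit threshold that survives arbitrary appended rows, together with its converse.

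Kelner, Li, Liu, Sidford and Tian~\cite{Kelner} showed that appended rows can break standard iterative methods. They gave a nearly linear-time algorithm that is robust to them under a restricted isometry assumption, without determining a sharp number of measurements. Moitra, Perry and Wein~\cite{MPW} showed that a helpful adversary can move a sharp threshold in community detection.

The problem in Lemma~\ref{le:planted} is a form of the planted sparse vector problem~\cite{DH,MW}. Conditioning on past queries by rotation invariance is standard in matrix-vector lower bounds~\cite{SER}. Comparing first-order methods with a scalar Gaussian channel is in the spirit of~\cite{CMW}, which treats a bounded number of iterations.

\section{Conclusion}
For very sparse i.i.d.\ signals whose nonzero values have a density and finite variance, $2s(x)\log(N/K)$ Gaussian measurements are, to leading order, necessary and sufficient for recovery with few projections when arbitrary correct rows may be appended. Above this threshold, GAP with firm shrinkage converges at a linear rate independent of $N$. Below it, $o(N/\log N)$ projections do not suffice.

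Two questions remain. The bounds match only as $K/N\to0$, so the exact threshold at a fixed sparsity ratio is open. Also, Theorem~\ref{th:lower} does not cover algorithms that read the matrix itself. The solution set~\eqref{eq:manifold} is a planted sparse vector instance of proportional dimension, and closely related instances are believed to be intractable~\cite{MW}. This suggests, but does not prove, that the same threshold holds for all polynomial-time algorithms that depend only on the solution set.

\end{document}
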